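\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{adv}{Advantage}
\newtheorem{contr}{Contribution}
\newcommand{\Rs}{\mathrm{Reg}_{\rm semi}}
\newcommand{\Rm}{\mathrm{Reg}_{\rm mnl}}
\newcommand{\kl}{\mathrm{kl}}
\title{Minimax Regret Formulas for Semi-Bandits and\\ Multinomial Logit Bandits on Every Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Abstract: We determine, up to universal constants, the minimax regret of the stochastic semi-bandit and of the multinomial logit bandit, for every matroid constraint and every horizon. Both answers are explicit functions of one vector, the point of the base polytope that is closest to the origin. They are attained by polynomial time policies. The second formula also tells how many customers are necessary and sufficient to reach a given average regret.

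\medskip
MSC-class: 62L05, 68Q32, 05B35

\section{Introduction}

Many online learning problems ask for a set of items in each round, subject to a constraint. This paper finds how the cost of learning depends on that constraint.

Consider a shop with $N=1000$ products and room to display 970. Twenty of the products must be chilled, and the refrigerator holds ten. The sets $S\subseteq[N]=\{1,\dots,N\}$ that can be displayed are the independent sets of a matroid $M$.\footnote{A matroid is a nonempty family of sets, called independent, that is closed under taking subsets, and in which a member can be enlarged by some element of any larger member. A base of $H\subseteq[N]$ is a maximal independent subset of $H$, and its size is the rank $\rho(H)$. A base of $M$ is a base of $[N]$. See Oxley (2011).} Other examples are quotas by category, the forests of a graph, and the sets of jobs that can be matched to workers. In rounds $t=1,\dots,T$, a learner chooses an independent set $S_t$. Write $f(S)=\sum_{i\in S}f_i$, and let $I(\cdot)$ denote an indicator. Two models of reward and feedback are standard.

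In the {\em semi-bandit}, the reward vectors $Y_t\in[0,1]^N$ are iid with unknown mean $q$. Their coordinates may be dependent. The learner observes and collects $Y_{t,i}$ for $i\in S_t$, and the regret is
$$T\max_S q(S)-E\sum_{t=1}^T q(S_t).$$

In the {\em multinomial logit (MNL) bandit}, item $i$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,\infty)$. Customer $t$ buys item $i\in S_t$ with probability $v_i/(1+v(S_t))$, and otherwise buys nothing. The learner observes this choice. The expected revenue is the ratio
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},$$
and the regret is $TR^*-E\sum_tR(S_t)$, where $R^*=\max_SR(S)$.

In both models the maximum is over independent sets. Let $\Rs(M,T)$ and $\Rm(M,T)$ be the minimax regrets over randomized policies that know $M$ and $T$.

{\em How large are these regrets for a given matroid? Which feature of the matroid decides them?}

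Earlier answers concern either the worst constraint with $N$ items and rank $K$, or special constraints. For semi-bandits on matroids, Kveton, Wen, Ashkan, Eydgahi and Eriksson (2014) obtained a regret of order $\sqrt{KNT\log T}$. Audibert, Bubeck and Lugosi (2014) obtained $\sqrt{KNT}$, which is optimal for the worst constraint. Zimmert, Luo and Wei (2019) found the finer rate for the constraint $|S|=K$.

For the MNL bandit with $v_i\le1$, Agrawal, Avadhanula, Goyal and Zeevi (2019) obtained $\sqrt{NT}$ up to logarithmic factors, under totally unimodular constraints. Chen and Wang (2018) proved a lower bound of order $\min\{T,\sqrt{NT}\}$ for $|S|\le K\le N/4$. With no constraint, however, the minimax regret is only of order $\sqrt T$ (Chen, Wang and Zhou 2018). Chen and Wang (2018) asked what happens at capacities between these extremes, and whether the logarithmic gap can be closed. We know of no tight bound for a general matroid in either model. As Section 2.3 shows, no function of $N$, $K$ and $T$ can be one.

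There are two contributions.

\begin{contr}
We find the minimax regret of the stochastic semi-bandit for every matroid and every horizon, with no logarithmic gap.
\end{contr}

\begin{contr}
We do the same for the MNL bandit, with no bound on the attractions.
\end{contr}

The main step is to tune the exploration of each item by its coordinate in the minimum norm base of Fujishige (1980). The same coordinates define a prior that is least favorable up to a constant. Other borrowed tools are credited where they are used.

\section{Main results}

\subsection{Formulas}

\begin{prop}
Let $M$ be a matroid on $N\ge2$ items, in which every single item is independent.\footnote{An item that belongs to no independent set can be deleted.} Let $x$ be the point of smallest Euclidean norm in the base polytope, which is the convex hull of the indicator vectors of the bases. Denote
$$y_i=1-x_i,\qquad L_i=\log(e/y_i),\qquad D(\lambda)=\sum_{i:\,y_i>\lambda}y_i^2L_i,$$
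$$\lambda_T=\min\{\lambda\ge0: D(\lambda)\le\lambda^2T\}.$$
Terms with a factor $y_i=0$ are read as zero, and $\asymp$ means equality up to positive universal constant factors. Then:

(i) For every $T\ge1$,
$$\Rs(M,T)\asymp\sum_{i=1}^N y_i\min\Big\{Tx_i,\sqrt{Tx_iL_i}\Big\}.$$

(ii) For every $T\ge1$,
$$\Rm(M,T)\asymp\sqrt T+T\lambda_T.$$

(iii) If $T>\max\{L_i/x_i,\,D(0)/y_i^2\}$ for all $i$ with $y_i>0$, then
$$\Rs\asymp\sqrt T\sum_iy_i\sqrt{x_iL_i},\qquad \Rm\asymp\sqrt{T\Big(1+\sum_iy_i^2L_i\Big)}.$$
Three cases are tabulated below. In the first, category $j$ has $N_j$ items, of which at least $m_j<N_j$ must be left out, and $\ell_j=\log(eN_j/m_j)$. In the others, the independent sets are the forests of a graph on $k\ge3$ vertices.
\begin{center}
\begin{tabular}{lll}
constraint & $\Rs/\sqrt T$ & $\Rm/\sqrt T$\\[2pt]
quotas & $\sum_jm_j\sqrt{(1-m_j/N_j)\ell_j}$ & $(1+\sum_jm_j^2\ell_j/N_j)^{1/2}$\\
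cycle & $\sqrt{\log k}$ & $1$\\
complete graph & $k^{3/2}$ & $k$
\end{tabular}
\end{center}
\end{prop}

\begin{rem}
Suppose a base is drawn at random so as to treat the items as evenly as possible. Then $y_i$ is the probability that item $i$ is left out. Apart from the factors $L_i$, the quantity $\sqrt{D(0)}$ is the distance from the base polytope to the full assortment $(1,\dots,1)$.
\end{rem}

\begin{rem}
The lower bounds use only independent Bernoulli rewards in (i), and only attractions $v_i\le1$ in (ii). So dependent rewards and unbounded attractions cost at most a constant factor, on any matroid. We have not optimized the constants, and we do not treat unknown horizons or adversarial rewards.
\end{rem}

\subsection{Advantages}

\begin{adv}
The formulas and the policies can be computed in polynomial time from an independence oracle. The vector $x$ is found once, by submodular minimization (Fujishige 1980, 2005), and is written as a mixture of bases (Cunningham 1984). Each decision then needs one run of the greedy algorithm.
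\end{adv}

\begin{adv}
Result (ii) can be inverted, to give the number of customers needed for a required average regret.
\end{adv}

\begin{cor}
There are universal $c,C>0$ with the following property. For $\delta>0$, let $T_\delta=(1+D(\delta))/\delta^2$. Then $\Rm(M,T)\le C\delta T$ if $T\ge T_\delta$, and $\Rm(M,T)\ge c\delta T$ if $T<T_\delta$.
\end{cor}

Indeed, $T\ge T_\delta$ gives $T^{-1/2}\le\delta$ and $\lambda_T\le\delta$. If $T<T_\delta$, then either $T^{-1/2}>\delta/\sqrt2$, or $D(\delta/\sqrt2)\ge D(\delta)>\delta^2T/2$, in which case $\lambda_T>\delta/\sqrt2$. Items with $y_i\le\delta$ do not enter $T_\delta$, however many of them there are.

\subsection{Example application}

In the shop of Section 1, a base leaves out 30 products, of which at least ten are chilled. By symmetry and convexity, $y_i=1/2$ for the 20 chilled products and $y_i=1/49$ for the other 980. So
$$1+D(0)=1+5\log(2e)+\frac{20}{49}\log(49e)\approx11.5.$$
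Up to the universal constants, this number replaces $N=1000$ in the rate $\sqrt{NT}$. Most of it comes from the refrigerator.

To see the effect asymptotically, take $N=k^2$ products, with $k$ even and room for $k^2-k$. For long horizons, $\Rm\asymp\sqrt{T\log k}$. Now let $k$ of the products be chilled, with room for $k/2$ of these. The rank is unchanged, but $\Rm\asymp\sqrt{Tk}$.

For semi-bandits, compare two matroids with $2K$ items and rank $K$. Choosing one item from each of $K$ pairs gives $\Rs\asymp K\sqrt T$. Choosing one of $K+1$ items, with the other $K-1$ unconstrained, gives $\Rs\asymp\sqrt{KT}$ for long horizons.

\subsection{Checks of the proposition}

For the constraint $|S|\le K$ we have $x_i=K/N$. If $K\le N/2$, Result (i) gives the familiar order $\min\{KT,\sqrt{KNT}\}$. In Result (ii), all $y_i$ and $L_i$ have common values $y$ and $L$, and $T\lambda_T=y\min\{T,\sqrt{NTL}\}$. This agrees with Chen and Wang (2018) for $K\le N/4$ and with Chen, Wang and Zhou (2018) for $K=N$, and it covers the capacities in between.

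\section{Proof of the proposition}

We write $a\lesssim b$ if $a\le Cb$ for a universal $C$. We use a standard fact: a base $B$ of $H$ has maximum $q$-weight if and only if $|B\cap A|=\rho(A)$ for every set $A=\{i\in H:q_i>u\}$, and the greedy algorithm finds such a base. Three lemmas serve both models.

\subsection{The minimum norm base}

Call $F=\{i:x_i\le u\}$ a {\em level set}, for any real $u$. Fix a random base $Z$ with $P(i\in Z)=x_i$. Part (a) below is due to Fujishige (1980).

\begin{lem}
(a) For every level set $F$, the set $Z\cap F$ is almost surely a base of $F$. Hence $x(F)=\rho(F)$, all $x_i$ are positive, and $A\cup(Z\setminus F)$ is a base of $M$ whenever $A$ is a base of $F$.

(b) If $f_i\ge0$ is a nonincreasing function of $x_i$, then $f(S)\le\sum_ix_if_i$ for every independent $S$.

(c) Let $H$ be a level set, and let $g_i\ge0$ be a nondecreasing function of $x_i$ on $H$. If $B$ is a base of $H$ of maximum weight for some $q\ge0$, then
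$$\sum_{i\in H\setminus B}g_i\sqrt{q_i}\le\sum_{i\in H}y_ig_i\sqrt{q_i}.$$
In particular, $g(H\setminus B)\le\sum_{i\in H}y_ig_i$ for every base $B$ of $H$.
\end{lem}

{\em Proof.} (a) The point $x$ minimizes $z\mapsto\langle x,z\rangle$ over the polytope. So $Z$ is almost surely a base of minimum $x$-weight, which gives $|Z\cap F|=\rho(F)$. The level set $\{i:x_i=0\}$ then has rank zero, and is empty. Finally, $A$ and $Z\cap F$ have the same size and the same span.

(b) The vector $f$ is a nonnegative combination of indicators of level sets $F$, and $|S\cap F|\le\rho(F)=x(F)$.

(c) Let $A=\{i\in H:\sqrt{q_i}>u\}$, and let $F$ be a level set. By submodularity and (a),
$$|B\cap(A\setminus F)|\ge\rho(A)-\rho(A\cap F)\ge\rho(A\cup F)-\rho(F)\ge x(A\cup F)-x(F).$$
The right side is $x(A\setminus F)$, so $|(A\setminus F)\setminus B|\le y(A\setminus F)$. Choose $F$ with $H\setminus F=\{i\in H:g_i>u'\}$, and integrate over $u,u'>0$. The last claim is the case $q\equiv1$. \hfill$\Box$

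\subsection{An index for one item}

The next index follows the idea of MOSS (Audibert and Bubeck 2009), with unequal exploration of the items as in Lattimore (2015). It is built on the square root scale, so that it adapts to small means.

Fix an item with $0<x<1$, and drop its subscript. Fix a horizon $n$ and a number $s_0\ge0$, and put $h=nx$. Let $X_0$ be a sum of independent $[0,1]$-valued variables, with $EX_0=qs_0$. Let $X_k$ be $X_0$ plus $k$ further independent $[0,1]$-valued observations of mean $q$. Define
$$s_k=s_0+k,\qquad\hat q_k=X_k/s_k,\qquad\beta(s)=2\sqrt{L/h}\,(h/s)^{3/4},$$
$$U_k=\min\Big\{1,\big(\sqrt{\hat q_k}+\beta(s_k)\big)^2\Big\},\qquad b(s)=\min\{1,\beta(s)^2\}\,I(s\le2h).$$
We set $b(0)=1$, and $U_0=1$ if $s_0=0$. Only the $k$ with $s_k\le n$ are considered.

\begin{lem}
(a) $E\max_k(q-U_k)_+\lesssim y\sqrt{q/h}$.

(b) There are random variables $W_k\ge0$ with $E\sum_kW_k\lesssim1+\sqrt{qhL}$ and
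$$U_k-q\le W_k+b(s_k)+36y\big(\sqrt{q/h}+1/h\big).$$
\end{lem}

{\em Proof.} We need a maximal form of the inequality of Okamoto (1959). For $m,z>0$ and either sign,
\begin{equation}\label{eq:ok}
P\Big(\exists k:\ s_k\ge m,\ \pm(\sqrt{\hat q_k}-\sqrt q)\ge z\Big)\le e^{-mz^2}.
\end{equation}
To prove it, note that $\exp\{\gamma X_k-(e^\gamma-1)qs_k\}$ is a supermartingale with mean at most 1, for any real $\gamma$. Suppose that $q>0$ and $\sqrt a=\sqrt q\pm z>0$, and take $e^\gamma=a/q$. At a $k$ as in (\ref{eq:ok}), the exponent is at least
$$s_k\{a\log(a/q)-a+q\}\ge m(\sqrt a-\sqrt q)^2,$$
because $\log(a/q)\ge2(1-\sqrt{q/a})$. Ville's inequality gives (\ref{eq:ok}). The case $a=0$ follows by a limit, and in the remaining cases the event is null.

Observe also that $2h<s_k\le n$ is possible only if $y>1/2$, and then $L<2$.

(a) We have $(q-U_k)_+\le2\sqrt q\,\xi_k$, where $\xi_k=(\sqrt q-\sqrt{\hat q_k}-\beta(s_k))_+$ and $\xi_k=0$ if $s_k=0$. Consider the block $m<s_k\le2m$, with $m=2^{-j}h$ and $j\ge0$. Since $m\beta(2m)^2\ge2^{j/2}L$, inequality (\ref{eq:ok}) bounds the probability that some $\xi_k$ in the block exceeds $z$ by $\exp(-2^{j/2}L-mz^2)$. As $L\ge1$ and $e^{1-L}=y$, the expected maximum over the block is at most
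$$m^{-1/2}\exp(-2^{j/2}L)\le yh^{-1/2}\,2^{j/2}\exp(-2^{j/2}).$$
These bounds sum to $\lesssim y/\sqrt h$. By (\ref{eq:ok}), the range $s_k>2h$, if present, adds at most $1/\sqrt h\le2y/\sqrt h$.

(b) Take $W_0=1$. For $k\ge1$ with $s_k\le2h$, take $W_k=|\hat q_k-q|+2\sqrt{\hat q_k}\,\beta(s_k)$. Expanding the square and using $U_k\le1$ gives $U_k-q\le W_k+b(s_k)$. Since $\mathrm{var}(X_k)\le qs_k$ and $s_k\ge k$, we have $EW_k\le\sqrt{q/k}+2\sqrt q\,\beta(k)$. The sum over $1\le k\le2h$ is $\lesssim\sqrt{qhL}$.

For $k\ge1$ with $s_k>2h$, we have $y>1/2$ and $\beta(s_k)\le2/\sqrt h$. Let $\zeta_k=(\sqrt{\hat q_k}-\sqrt q-1/\sqrt h)_+$. Then $\sqrt{U_k}\le\sqrt q+3/\sqrt h+\zeta_k$, so
$$U_k-q\le W_k+6\sqrt{q/h}+18/h,\qquad W_k=2\sqrt q\,\zeta_k+2\zeta_k^2.$$
By (\ref{eq:ok}), $P(\zeta_k>z)\le e^{-k/h}e^{-hz^2}$. Hence $EW_k\le2e^{-k/h}(\sqrt{q/h}+1/h)$, and the sum over $k\ge1$ is at most $2\sqrt{qh}+2$. \hfill$\Box$

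\medskip
We will apply Lemma 2 to the successive observations of an item under a policy. Whether the item is played is decided before its reward is seen. So these observations, extended by independent copies after the last play, are iid. If $A$ maximizes the sum of the current indices $U_i$ among the bases of some set, and $A^*$ is another base of that set, then
\begin{equation}\label{eq:split}
q(A^*)-q(A)\le\sum_{i\in A^*}(q_i-U_i)_++\sum_{i\in A\setminus A^*}(U_i-q_i).
\end{equation}

\subsection{A prior for the lower bounds}

Let $w_i\in[0,1/2]$ be a nonincreasing function of $x_i$. Put
$$n_i=Tx_iw_i,\qquad\epsilon_i=\frac1{100}\min\big\{1,\sqrt{L_i/n_i}\big\},\qquad\mu_i=w_i(1+\sigma_i\epsilon_i),$$
where the signs $\sigma_i$ are independent, with $P(\sigma_i=1)=x_i$ and $P(\sigma_i=-1)=y_i$. The minimum is read as 1 if $n_i=0$ or $y_i=0$.

\begin{lem}
Suppose that reversing $\sigma_i$ leaves the law of a round's feedback unchanged if $i\notin S_t$, and changes it by a Kullback--Leibler divergence of at most $16w_i\epsilon_i^2$ if $i\in S_t$. Then for every policy,
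$$E\sum_{t=1}^T\Big[\max_B\mu(B)-\mu(S_t)\Big]\ge\frac1{800}\sum_iy_i\min\big\{n_i,\sqrt{n_iL_i}\big\}.$$
\end{lem}

{\em Proof.} Let $p_i=\min\{x_i,y_i\}$ and $\Delta_i=w_i\epsilon_i$. For a base $B$, define $\phi_i(B)=\sigma_iI(i\in B)$ if $x_i\le1/2$, and $\phi_i(B)=-\sigma_iI(i\notin B)$ otherwise. Then
\begin{equation}\label{eq:mu}
\mu(B)=w(B)+\sum_i\Delta_i\phi_i(B)+\sum_{i:\,x_i>1/2}\Delta_i\sigma_i.
\end{equation}
The last sum does not depend on $B$.

{\em The best base.} We use a fact of Calinescu, Chekuri, P\'al and Vondr\'ak (2007). If $z$ is in the base polytope of a matroid of rank $k$, then a set containing each $i$ independently with probability $z_i$ has expected rank at least $(1-1/e)k$. (Let item $i$ arrive at Poisson rate $z_i$. When the current rank is $k'$, it increases at rate at least $k-k'$. By time 1, item $i$ has arrived with probability at most $z_i$.)

Let $\emptyset=F_0\subset F_1\subset\cdots$ be the distinct level sets, and let $G_j=F_j\setminus F_{j-1}$. Let $M_j$ be the matroid on $G_j$ obtained by restricting $M$ to $F_j$ and contracting $F_{j-1}$. By Lemma 1(a), $Z\cap G_j$ is a base of $M_j$. So on $G_j$, the vector $x$ lies in the base polytope of $M_j$, and $y$ lies in that of its dual. All of $x_i,w_i,p_i,\Delta_i$ are constant on $G_j$.

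If $x_i\le1/2$ on $G_j$, choose a base of $M_j$ with as many plus signs as possible. Otherwise choose one whose complement in $G_j$, a base of the dual, has as many minus signs as possible. In both cases the expected sum of $\phi_i$ over $G_j$ is at least $\{2(1-1/e)-1\}p(G_j)\ge p(G_j)/4$. The union $B^\circ$ of these bases is a base of $M$, and
\begin{equation}\label{eq:oracle}
w(B^\circ)=\sum_ix_iw_i,\qquad E\sum_i\Delta_i\phi_i(B^\circ)\ge\frac14\sum_ip_i\Delta_i.
\end{equation}

{\em The learner.} Extend $S_t$ to a base $B_t$ by a fixed rule. Then $\mu(S_t)\le\mu(B_t)$, and $w(B_t)\le\sum_ix_iw_i$ by Lemma 1(b). We claim that for each $i$,
\begin{equation}\label{eq:learner}
T^{-1}\sum_tE\phi_i(B_t)\le p_i/8.
\end{equation}
Let $a_\pm$ be the expected fraction of rounds with $i\in B_t$, given $\sigma_i=\pm1$. Write $\kl$ for the divergence between Bernoulli laws. If $y_i>0$, then data processing, convexity over the other signs and the chain rule give
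$$\kl(a_-,a_+)\le16w_i\epsilon_i^2Ta_-\le0.0016\,L_ia_-/x_i.$$

Suppose $x_i\le1/2$. The left side of (\ref{eq:learner}) is $x_ia_+-y_ia_-$, which is nonpositive if $a_-\ge2x_i$. Otherwise $\kl(a_-,a_+)\le0.0064$, as $L_i<2$. Pinsker's inequality then gives $a_+-a_-\le1/8$, and (\ref{eq:learner}) follows from $y_i\ge x_i$.

Suppose $x_i>1/2$, and put $c_\pm=1-a_\pm$. The left side of (\ref{eq:learner}) is $y_ic_--x_ic_+$, so we may assume $y_i>0$. We have $\kl(c_-,c_+)\le0.0032L_i<L_i/128$. If (\ref{eq:learner}) failed, then $c_--c_+>1/8$ and $c_+\le2y_ic_-$. Pinsker's inequality would give $\kl(c_-,c_+)\ge1/32$, which is a contradiction for $L_i\le4$. For $L_i>4$, the contradiction is
$$\kl(c_-,c_+)\ge c_-\{\log(c_-/c_+)-1\}\ge(L_i-3)/8\ge L_i/32.$$

By (\ref{eq:mu}), (\ref{eq:oracle}) and (\ref{eq:learner}), the quantity in the lemma is at least $T\sum_ip_i\Delta_i/8$. Since $p_i\ge x_iy_i$, this is at least $\sum_iy_in_i\epsilon_i/8$. \hfill$\Box$

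\subsection{Result (i)}

{\em Lower bound.} Apply Lemma 3 with $w_i=1/2$ and independent Bernoulli rewards of means $\mu_i$. The divergence is at most the $\chi^2$ divergence, which is $4\epsilon_i^2/(1-\epsilon_i^2)\le16w_i\epsilon_i^2$.

\medskip
{\em Upper bound.} Let $h_i=Tx_i$, and put
$$g_i=\min\big\{h_i,\sqrt{h_iL_i}\big\},\qquad f_i=y_ig_i/x_i=\min\Big\{Ty_i,\sqrt{Ty_i^2L_i/x_i}\Big\},$$
with $g_i=T$ and $f_i=0$ if $y_i=0$. The function $y^2\log(e/y)$ increases on $(0,1]$. So $f_i$ is nonincreasing in $x_i$, while $g_i$ is nondecreasing.

If $h_i\ge L_i$, give item $i$ the index of Lemma 2, with $n=T$ and $s_0=0$. Otherwise give it the constant index $I(x_i>1/2)$. In each round, play a base $B_t$ of maximum total index. Let $B^*$ be an optimal base, and apply (\ref{eq:split}).

An item with $h_i\ge L_i$ has $h_i\ge1$, $g_i=\sqrt{h_iL_i}\ge1$ and $y_i/\sqrt{h_i}\le f_i/T$. The bound of Lemma 2(a) and the last term of Lemma 2(b) are therefore $\lesssim f_i/T$. Each value of $k$ occurs in at most one play of the item, and
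$$E\sum_k\{W_k+b(k)\}\lesssim1+\sqrt{h_iL_i}+\sum_{1\le k\le2h_i}\beta(k)\lesssim g_i.$$

An item with constant index 0 has $f_i=Ty_i\ge T/2$. Its index is too low by at most $1\le2f_i/T$, and is never too high. An item with constant index 1 has $g_i=h_i\ge T/2$. Its index is never too low, and its total excess over all rounds is at most $T\le2g_i$.

Summing over the rounds, and using Lemma 1(b) and 1(c), the regret is
$$\lesssim f(B^*)+T^{-1}\sum_tEf(B_t)+g([N]\setminus B^*)\le3\sum_iy_ig_i.$$
This proves (i).

\subsection{Result (ii): lower bound}

Changing one attraction from $v_i$ to $v_i'$ does not affect the law of the choice, given that $i$ is not chosen. For $i\in S$, let $a=1+v(S\setminus\{i\})\ge1$. The divergence is then that between two Bernoulli laws, and the $\chi^2$ bound gives
\begin{equation}\label{eq:klmnl}
\kl\Big(\frac{v_i}{a+v_i},\frac{v_i'}{a+v_i'}\Big)\le\frac{a(v_i-v_i')^2}{(a+v_i)^2v_i'}\le\frac{(v_i-v_i')^2}{v_i'}.
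\end{equation}

{\em The term $T\lambda_T$.} Suppose $\lambda=\lambda_T>0$, and let $D'=\sum_{i:\,y_i\ge\lambda}y_i^2L_i$. This is the left limit of $D$ at $\lambda$, so $D'\ge\lambda^2T$. Take
$$w_i=\frac{y_i^2L_i}{2D'x_i}I(y_i\ge\lambda),\qquad v_i=\mu_i,\qquad r_i=1.$$
The weights $w_i$ are nonincreasing in $x_i$, and $\sum_ix_iw_i=1/2$. By Lemma 1(b), $w(S)\le1/2$ and $v(S)\le1$ for every independent $S$, including single items. Since $R(S)=v(S)/(1+v(S))$, it follows that
$$R^*-R(S)\ge\tfrac14\Big\{\max_Bv(B)-v(S)\Big\}.$$
By (\ref{eq:klmnl}), Lemma 3 applies. If $n_i>0$, then $y_i\ge\lambda$ and $n_i\le y_i^2L_i/\lambda^2$, so $y_i\min\{n_i,\sqrt{n_iL_i}\}\ge\lambda n_i$. As $\sum_in_i=T/2$, the regret is at least $T\lambda_T/6400$.

\medskip
{\em The term $\sqrt T$.} If $M$ has rank 1, then all $y_i=1-1/N\ge1/2$. So $\lambda_T\ge1/(2\sqrt T)$, and we are done.

Otherwise some pair, say $\{1,2\}$, is independent, and we use a two-point argument as in Chen, Wang and Zhou (2018). Take $r_1=1$, $r_2=1/3$, $v_2=1$ and $v_1=1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt T)$. Let all other attractions be zero. Adding item 1 never lowers $R$, and
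$$R(\{1\})-R(\{1,2\})=\frac{\pm2\epsilon}{3(1+v_1)(2+v_1)}.$$
So offering item 2 loses at least $\epsilon/9$ under the plus sign, and omitting it loses at least $\epsilon/9$ under the minus sign. By (\ref{eq:klmnl}), the two laws of the history have divergence at most $16\epsilon^2T=1/4$, and so total variation distance below $1/2$. The two regrets therefore sum to at least $T\epsilon/18=\sqrt T/144$.

\subsection{Result (ii): upper bound}

We first prove a semi-bandit bound that scales with the optimal value. We then use it to earn a given target revenue, and finally search for the target.

\begin{lem}
Suppose that playing a base $B_t$ reveals $Y_{t,i}\in\{0,1\}$ for $i\in B_t$, with mean $q_i$ given $B_t$ and the past. Let $Q=\max_Bq(B)$. If $\lambda n\ge1$ and $D(\lambda)\le\lambda^2n$, then a policy depending only on $M$, $n$ and $\lambda$ satisfies
$$E\sum_{t=1}^n\{Q-q(B_t)\}\lesssim\lambda n(1+Q).$$
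\end{lem}

{\em Proof.} Items that are seldom left out can wait longer before we act on their estimates. Let
$$t_i=\lceil\lambda n/y_i\rceil,\qquad H_t=\{i:t_i<t\},\qquad H=H_n,$$
with $t_i=\infty$ if $y_i=0$. The $H_t$ are increasing level sets. For $i\in H$ we have $y_i>\lambda$ and $1\le\sqrt{n/t_i}\le y_i/\lambda$. Hence
\begin{equation}\label{eq:budget}
\sum_{i\in H}y_i^2L_i\le\lambda^2n,\qquad\sum_{i\in H}y_i\le\sum_{i\in H}y_iL_i\sqrt{n/t_i}\le\lambda n.
\end{equation}

In round $t$, let $A_t$ be a base of $H_t$ of maximum total index. Draw a fresh copy $Z_t$ of $Z$, and play $B_t=A_t\cup(Z_t\setminus H_t)$. This is a base by Lemma 1(a). The index of $i\in H_t$ is that of Lemma 2, with
$$h_i=nx_i,\qquad s_0=x_it_i,\qquad X_0=\sum_{u\le t_i}Y_{u,i}I(i\in Z_u),$$
and with $k$ equal to the number of its plays in rounds $t_i+1,\dots,t-1$. The terms of $X_0$ are iid Bernoulli with mean $x_iq_i$, and $s_k\le n$, as required.

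Let $B^*$ be an optimal base. Fix one ordering of the items by decreasing $q_i$, and let $A_t^*$ be the greedy base of $H_t$. An item is rejected exactly when it is spanned by the earlier items of $H_t$, so
\begin{equation}\label{eq:nest}
H_t\setminus A_t^*\subseteq H\setminus A_n^*.
\end{equation}
Since $q(B^*\cap H_t)\le q(A_t^*)$ and $P(i\in Z_t)=x_i$,
$$Q-Eq(B_t)\le\sum_{i\in B^*\setminus H_t}y_iq_i+E\{q(A_t^*)-q(A_t)\}.$$
Item $i$ lies outside $H_t$ for at most $t_i$ rounds, so the first term sums to at most $(\lambda n+1)Q\le2\lambda nQ$. To the second term we apply (\ref{eq:split}) and Lemma 2. This produces three kinds of terms.

{\em The terms with a factor $y_i$.} For an independent $S\subseteq H$, apply Lemma 1(b) to $(y_i^2/x_i)I(i\in H)$ and to $(y_i/x_i)I(i\in H)$. With the Cauchy--Schwarz inequality and (\ref{eq:budget}), this gives
$$\sum_{i\in S}y_i\Big(\sqrt{\frac{q_i}{h_i}}+\frac1{h_i}\Big)\le\Big(\frac Qn\sum_{i\in H}y_i^2\Big)^{1/2}+\frac1n\sum_{i\in H}y_i\le\lambda(\sqrt Q+1).$$
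Use the nonrandom set $S=A_t^*$ for Lemma 2(a), and $S=A_t$ for Lemma 2(b). The total over all rounds is $\lesssim\lambda n(1+\sqrt Q)$.

{\em The terms $W_k$.} By (\ref{eq:nest}), these arise only for $i\in H\setminus A_n^*$, and each arises at most once. Apply Lemma 1(c) with $g_i=\sqrt{nx_iL_i}$, and its last claim with $g_i=1$. The expected total is
$$\lesssim\sum_{i\in H\setminus A_n^*}\big(1+\sqrt{nx_iq_iL_i}\big)\le\sum_{i\in H}y_i\big(1+\sqrt{nx_iq_iL_i}\big)\le\lambda n(1+\sqrt Q).$$
The last step uses the Cauchy--Schwarz inequality, (\ref{eq:budget}) and $\sum_ix_iq_i\le Q$.

{\em The terms $b(s_k)$.} For an item of $H$ with $x_i<1/2$, their total is at most
$$1+\int_{s_0}^\infty\beta(s)^2ds=1+8L_i\sqrt{n/t_i}\le18y_iL_i\sqrt{n/t_i}.$$
By (\ref{eq:budget}), these items contribute at most $18\lambda n$.

Now take $i\in H$ with $x_i\ge1/2$, and consider only the rounds $t_i<t\le n$. Let $k_t$ be its value of $k$ in round $t$, and let $\bar k_t=t-1-t_i\ge k_t$. Write $c(k)=\beta(s_k)^2$, which decreases in $k$. Over the rounds with $i\in A_t$, the count $k_t$ runs through an initial segment of $0,1,2,\dots$. So
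$$\sum_{t:\,i\in A_t}c(k_t)\le\sum_tc(\bar k_t).$$
Remove from both sides the rounds with $i\in A_t\cap A_t^*$. This preserves the inequality, since $c(k_t)\ge c(\bar k_t)$. Also $s_{\bar k_t}\ge(t-1)/2$, so
$$\sum_{t:\,i\in A_t\setminus A_t^*}b(s_{k_t})\lesssim\sum_t\frac{L_i\sqrt n}{(t-1)^{3/2}}\{I(i\notin A_t)+I(i\notin A_t^*)\}.$$
Sum over $i$. Both $A_t$ and $A_t^*$ are bases of $H_t$, so the last claim of Lemma 1(c) applies to each, with $g_i=L_i$. The total is
$$\lesssim\sum_{t=2}^n\frac{\sqrt n}{(t-1)^{3/2}}\sum_{i\in H_t}y_iL_i\lesssim\sum_{i\in H}y_iL_i\sqrt{n/t_i}\le\lambda n.$$
Adding these bounds proves the lemma. \hfill$\Box$

\medskip
{\em Earning a target revenue.} Put $\kappa=1+\lambda_T\sqrt T$. Our goal is a regret $\lesssim\kappa\sqrt T$. For $n\le T$, the value $\lambda=\kappa/\sqrt n$ meets the conditions of Lemma 4, because $\lambda n\ge1$, $\lambda\ge\lambda_T$ and $D(\lambda)\le\lambda_T^2T\le\lambda^2n$.

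Fix a target $\theta\in[0,1]$. We linearize the ratio as in Rusmevichientong, Shen and Shmoys (2010). Let $w_i=v_i(r_i-\theta)_+$ from now on. For a base $B$, let $S(B)=\{i\in B:r_i>\theta\}$. Then
\begin{equation}\label{eq:lin}
\{1+v(S(B))\}\{\theta-R(S(B))\}=\theta-w(B).
\end{equation}
If $\theta\le R^*$, an optimal set $S^*$ has $\sum_{i\in S^*}v_i(r_i-\theta)\ge\theta$, and so $\max_Bw(B)\ge\theta$.

We use the epochs of Agrawal et al.\ (2019). To play $B$, offer $S(B)$ until a customer buys nothing. The epoch has mean length $1+v(S(B))$. Mark each purchase of $i$ independently with probability $r_i-\theta$, and let $Y_i$ indicate that the epoch contains a marked purchase of $i$. A marked purchase of $i$ and a non-purchase have probabilities in the ratio $w_i:1$. So for $i\in B$, the variable $Y_i$ is Bernoulli with mean $q_i=w_i/(1+w_i)$, whatever $B$ is.

We claim that if $\theta\le R^*$, then every base satisfies
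\begin{equation}\label{eq:rel}
(\theta-w(B))_+\le16\,\frac{Q-q(B)}{1+Q}.
\end{equation}
We may assume $w(B)<\theta$, so that $q(B)<1$. If $Q\ge3$, the fraction is at least $1/2$, and the claim holds. Suppose $Q<3$. Let $B^*$ maximize $w$, and so also $q$. The difference
$$\nu(u)=|\{i\in B^*:w_i>u\}|-|\{i\in B:w_i>u\}|$$
is nonnegative for all $u$. Therefore
$$Q-q(B)=\int_0^\infty\frac{\nu(u)\,du}{(1+u)^2}\ge\frac14\int_0^1\nu(u)\,du=\frac14\Big\{\sum_{i\in B^*}\min(w_i,1)-w(B)\Big\}.$$
The last sum is at least $\min\{w(B^*),1\}\ge\theta$, and $1+Q<4$. This proves (\ref{eq:rel}).

Run the policy of Lemma 4 for $n\le T$ epochs. These contain at least $n$ customers. By (\ref{eq:lin}), the expected sum of $(\theta-R(S_t))_+$ over an epoch with base $B$ is $(\theta-w(B))_+$. So (\ref{eq:rel}) gives a universal $C_1\ge1$ such that, over the first $n$ customers,
\begin{equation}\label{eq:target}
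E\sum_{t=1}^n(\theta-R(S_t))_+\le C_1\kappa\sqrt n\qquad\text{whenever }\theta\le R^*.
\end{equation}

\medskip
{\em Testing a target.} Let $d=16C_1\kappa$. The procedure $\mathrm{Test}(\theta,n)$ starts the above policy afresh, and runs it for at most $n$ customers. Its deficit after $t$ customers is $t\theta$ minus the revenue collected. It stops and {\em fails} as soon as the deficit exceeds $d\sqrt n$. Otherwise it {\em passes}.

The deficit is $\sum_{s\le t}(\theta-R(S_s))$ plus a martingale whose increments have conditional variance at most $1/4$. This gives three properties.
\begin{itemize}
\item[(T1)] If $\theta\le R^*$, the test fails with probability at most $1/8+1/d^2\le1/4$. This follows from Markov's inequality with (\ref{eq:target}), and Kolmogorov's inequality, each at level $d\sqrt n/2$.
\item[(T2)] If $\theta\ge R^*+2d/\sqrt n$, the test passes with probability at most $1/4$. Passing requires the martingale to end at or below $-d\sqrt n$, so Chebyshev's inequality applies.
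\item[(T3)] Over any initial segment of the test, the sum of $R^*$ minus the realized revenue is at most $n(R^*-\theta)_++2d\sqrt n$. This holds because the deficit never exceeds $d\sqrt n+1$.
\end{itemize}

{\em Searching for the target.} We use trisection with confidence levels that vary by stage, an idea of Chen, Wang and Zhou (2018). If $\sqrt T<6d$, any policy has regret at most $T\le6d\sqrt T$. Otherwise let
$$\eta_j=\tfrac13(2/3)^j,\qquad J=\max\{j\ge0:\eta_j\ge2d/\sqrt T\},\qquad m_j=\lceil(2d/\eta_j)^2\rceil.$$
Then $m_j\le T$ for $j\le J$, and $\eta_J<3d/\sqrt T$.

A {\em run} starts from $u_0=1$. At stage $j=0,\dots,J$, it sets $\theta_j=u_j-\eta_j$, and repeats $\mathrm{Test}(\theta_j,m_j)$ for $k_j=12(J-j+2)+1$ times. It sets $u_{j+1}=\theta_j$ if most of these tests fail, and $u_{j+1}=u_j$ otherwise. The intervals $[u_j-3\eta_j,u_j]$ are nested in $[0,1]$. The run ends with $\mathrm{Test}(u_{J+1}-2\eta_J,T)$, whose target is the left end of the last interval. If this final test fails, a new run begins. The policy stops when $T$ customers have been served in all. For the analysis, let every run that has begun continue to its end.

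Say that stage $j$ errs if most tests fail although $\theta_j\le R^*$, or most pass although $\theta_j\ge R^*+\eta_j$. By (T1), (T2) and Hoeffding's inequality, this has probability at most $e^{-k_j/8}\le4^{-(J-j+2)}$. If no stage errs, then every interval contains $R^*$, and (T1) applies to the final test. So the final test passes with probability at least $1-1/12-1/4\ge1/2$. In that case the horizon is exhausted.

Let $\omega=(R^*-u_{J+1})_+$. The sequence $(R^*-u_j)_+$ starts at zero and is nondecreasing. It increases only at a stage that errs, and then by at most $\eta_j$. Hence
$$E\omega\le\sum_{j\le J}\eta_j4^{-(J-j+2)}\le\eta_J.$$
By (T3), the realized regret over any initial segment of a run is at most
$$\Gamma=\sum_{j\le J}k_j\big\{m_j(\omega+\eta_j)+2d\sqrt{m_j}\big\}+T(\omega+2\eta_J)+2d\sqrt T.$$
We have $m_j\le2T(4/9)^{J-j}$ and $\eta_j=(3/2)^{J-j}\eta_J$. So
$$E\Gamma\lesssim d\sqrt T\sum_{l\ge0}(l+1)(2/3)^l\lesssim d\sqrt T.$$
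The runs are iid, $\Gamma\ge0$, and the $l$th run begins with probability at most $2^{1-l}$. The expected regret is therefore at most
$$2E\Gamma\lesssim\kappa\sqrt T=\sqrt T+T\lambda_T.$$
This proves (ii).

\subsection{Result (iii)}

The condition $Tx_i>L_i$ selects the second entry of each minimum in (i). The other condition places $\sqrt{D(0)/T}$ below every positive $y_i$, so $\lambda_T=\sqrt{D(0)/T}$ in (ii).

For the table, note that $x$ is unique, and so is invariant under the symmetries of $M$. Counting the elements of a base then gives $y_i=m_j/N_j$ in category $j$, $y_i=1/k$ for the cycle, and $x_i=2/k$ for the complete graph.

Q.E.D.

\section*{References}

\begin{description}

\item Agrawal, S., Avadhanula, V., Goyal, V. and Zeevi, A. (2019). MNL-Bandit: A Dynamic Learning Approach to Assortment Selection. Operations Research 67, 1453--1485.

\item Audibert, J.-Y. and Bubeck, S. (2009). Minimax Policies for Adversarial and Stochastic Bandits. Conference on Learning Theory.

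\item Audibert, J.-Y., Bubeck, S. and Lugosi, G. (2014). Regret in Online Combinatorial Optimization. Mathematics of Operations Research 39, 31--45.

\item Calinescu, G., Chekuri, C., P\'al, M. and Vondr\'ak, J. (2007). Maximizing a Submodular Set Function Subject to a Matroid Constraint. Integer Programming and Combinatorial Optimization, 182--196.

\item Chen, X. and Wang, Y. (2018). A Note on a Tight Lower Bound for Capacitated MNL-Bandit Assortment Selection Models. Operations Research Letters 46, 534--537.

\item Chen, X., Wang, Y. and Zhou, Y. (2018). An Optimal Policy for Dynamic Assortment Planning Under Uncapacitated Multinomial Logit Models. arXiv:1805.04785.

\item Cunningham, W. H. (1984). Testing Membership in Matroid Polyhedra. Journal of Combinatorial Theory, Series B 36, 161--188.

\item Fujishige, S. (1980). Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector. Mathematics of Operations Research 5, 186--196.

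\item Fujishige, S. (2005). Submodular Functions and Optimization, 2nd edition. Elsevier.

\item Kveton, B., Wen, Z., Ashkan, A., Eydgahi, H. and Eriksson, B. (2014). Matroid Bandits: Fast Combinatorial Optimization with Learning. Uncertainty in Artificial Intelligence.

\item Lattimore, T. (2015). The Pareto Regret Frontier for Bandits. Advances in Neural Information Processing Systems 28.

\item Okamoto, M. (1959). Some Inequalities Relating to the Partial Sum of Binomial Probabilities. Annals of the Institute of Statistical Mathematics 10, 29--35.

\item Oxley, J. (2011). Matroid Theory, 2nd edition. Oxford University Press.

\item Rusmevichientong, P., Shen, Z.-J. M. and Shmoys, D. B. (2010). Dynamic Assortment Optimization with a Multinomial Logit Choice Model and Capacity Constraint. Operations Research 58, 1666--1680.

\item Zimmert, J., Luo, H. and Wei, C.-Y. (2019). Beating Stochastic and Adversarial Semi-bandits Optimally and Simultaneously. International Conference on Machine Learning.

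\end{description}

\end{document}
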